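# A Sharp Outlier Threshold for Learned Robust PCA on the Gaussian Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned Robust PCA (LRPCA) is an unfolded network whose parameters are soft-thresholds and step sizes. We determine how far tuning can take it on the standard synthetic benchmark. There, an $n\times n$ matrix of fixed rank has Gaussian factors, and each entry is independently left clean with probability $p$ or hit by a uniform error. Call the parameters *admissible* if the initial threshold is at least the largest magnitude in the low-rank matrix, and the steps are nonnegative and below an explicit stability limit.

For $p=c\sqrt{\log n/n}$, the critical constant is $c=\sqrt\pi$. Below it, with high probability, all admissible parameters fail at every depth, even if they are chosen with knowledge of the solution. Above it, a constant step size and geometric thresholds give exact recovery at a slow linear rate.

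We also show that two natural design rules cost robustness. Admissible networks that never flag a clean entry need $p\ge(\sqrt2-o(1))\log n/\sqrt n$. And an explicit schedule with negative steps recovers the matrix at $p=n^{-0.55}$, where admissible networks are asymptotically no more accurate than ordinary PCA.

## 1 Introduction

Robust principal component analysis (RPCA) asks for a rank-$r$ matrix $X_\star$, given

$$Y=X_\star+S_\star\in\mathbb R^{n\times n},\tag{1}$$

where the outlier matrix $S_\star$ has unknown support. Cai, Liu and Yin [1] introduced LRPCA, which alternates soft-thresholding with scaled gradient steps and learns the thresholds and step sizes from examples.

Their theorem gives linear convergence, without flagging any clean entry, when each row and column has an outlier fraction $\alpha\le 10^{-4}/(\mu r^{3/2}\kappa)$. Here $\mu$ and $\kappa$ are the incoherence and condition number of $X_\star$. The thresholds in that theorem depend on $X_\star$, so it asserts that good parameters exist. On random instances, trained networks tolerate far more outliers.

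This leaves two questions. *At what corruption level do good parameters cease to exist? Which design rules set that level?* We study both on the synthetic model of [4], which the experiments of [1] follow.

**Related work.** Against adversarial supports, alternating projections tolerate $\alpha\lesssim1/(\mu r)$ [5]. ScaledGD [3], LRPCA and its extension [2] are analyzed for $\alpha\lesssim1/(\mu r^{3/2}\kappa)$.

With random supports and signs, the convex program of [6], suitably weighted, tolerates any constant $\alpha<1$ [7]. The closest earlier result is that of Chen, Jalali, Sanghavi and Caramanis [8, Theorem 2]. It gives exact recovery by convex programming when the clean fraction satisfies $p\gtrsim\sqrt{\mu r\log^6 n/n}$, with $\mu$ also controlling joint incoherence. Their model is more general than ours. On the benchmark, our guarantees need fewer clean entries.

For general symmetric noise, d'Orsi et al. [9] obtain approximate recovery with a Huber loss when $p\gg\sqrt{r/n}$, and show that this order is necessary for the worst noise distribution. Gong, Lai and Ma [10] show that the true factors are sharp local minima of the factorized $\ell_1$ loss under sparse corruption. For unfolded sparse coding, [13] gives a lower bound on the error as a function of depth. We know of no earlier sharp outlier threshold that holds over all depths and thresholds of an unfolded RPCA network.

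We borrow several ideas: dual certificates from [6, 16], the combination of sharpness with geometrically decaying steps from [11, 12], and the passage from discrepancy to spectral norm from [17]. Our negative steps emulate a partly redescending score, a classical device in robust statistics [14]. Negative steps are used for a different purpose in min-max optimization [15].

**Contribution.** The following hold with high probability on the benchmark, for fixed rank and $p\le\log^2n/\sqrt n$.

1. Admissible networks have the sharp recovery threshold $p_c=\sqrt{\pi\log n/n}$, whatever the rank. The lower bound allows the parameters to depend on the instance. The upper bound uses parameters that depend only on $n$.
2. Admissible networks without false positives need more clean entries, by a factor of at least order $\sqrt{\log n}$.
3. Negative step sizes let the same architecture pass $p_c$ by a polynomial factor.

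**Notation.** We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise. Row $i$ of $M$ is $M_i$, and $\|M\|_{2,\infty}=\max_i\|M_i\|_2$. A *line* is a row or a column.

Constants may depend on the fixed parameters $r,s,\varepsilon$ introduced below. The symbol $\lesssim$ hides a constant, while $\prec$ and $\tilde O$ hide a constant power of $\log n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 The method and the proposed schedules

Let $\mathrm{clip}_\zeta(t)=\max\{-\zeta,\min\{t,\zeta\}\}$ and $\mathcal S_\zeta(t)=t-\mathrm{clip}_\zeta(t)$, both applied entrywise.

> **Algorithm 1 (LRPCA [1]).** Set $S_0=\mathcal S_{\zeta_0}(Y)$, and factor the best rank-$r$ approximation $\mathrm{SVD}_r(Y-S_0)$ as $X_0=L_0R_0^\top$. For $k\ge0$, set
> $$\begin{aligned}S_{k+1}&=\mathcal S_{\zeta_{k+1}}(Y-X_k),\\ L_{k+1}&=L_k-\eta_{k+1}(X_k+S_{k+1}-Y)R_k(R_k^\top R_k)^{-1},\\ R_{k+1}&=R_k-\eta_{k+1}(X_k+S_{k+1}-Y)^\top L_k(L_k^\top L_k)^{-1},\\ X_{k+1}&=L_{k+1}R_{k+1}^\top .\end{aligned}$$

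A *schedule* is a choice of all $\zeta_k>0$ and $\eta_k$. We normalize the outliers to lie in $[-1,1]$.

**Admissible schedules.** A schedule is *admissible* if

$$\zeta_0\ge\|X_\star\|_\infty\qquad\text{and}\qquad 0\le\eta_k\min\{\zeta_k,1\}\le0.9\quad(k\ge1).\tag{2}$$

This includes the schedules of [1, Theorem 1], which have $\zeta_0=\|X_\star\|_\infty$ and $\eta_k\in[\frac14,\frac89]$. It also allows very large steps when the threshold is small.

The upper limit is a stability condition. In recursion (12) below, one component of the error is multiplied by $1-2\eta_k\min\{\zeta_k,1\}$.

**The geometric schedule.** Fix $\eta\in[\frac14,\frac89]$ and any $\zeta_0\ge\|X_\star\|_\infty$, for example $\zeta_0=\infty$. Put $\phi=1-n^{-2}$ and $\tau_m=\phi^{m-1}/n$. The schedule is

$$(\zeta_k,\eta_k)=(\tau_k,\eta).\tag{3}$$

**The signed schedule.** Put $\delta=n^{-0.06}$ and $h=\delta^2$. After each layer of (3), insert a small negative step:

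$$(\zeta_{2m-1},\eta_{2m-1})=(\tau_m,\eta),\qquad(\zeta_{2m},\eta_{2m})=\big(h,\,-(1-\delta)\eta\tau_m/h\big).\tag{4}$$

Large outliers saturate both thresholds, so the second layer cancels all but a fraction $\delta$ of their pull. The residuals of clean entries are far below $h$, so their pull survives.

**Limitations.** The results are asymptotic and concern one random model. The recovery theorems are proved only for $p\le\log^2n/\sqrt n$. They give a depth of $O(n^2\log(n/\epsilon'))$ for accuracy $\epsilon'$, which we have not optimized. The lower bound does not cover schedules that violate (2).

### 2.1 Theoretical results

**Assumption 1 (Gaussian factors).** $X_\star=sL_\star R_\star^\top$, where $L_\star,R_\star\in\mathbb R^{n\times r}$ have independent $N(0,1)$ entries. The rank $r$ and the scale $s>0$ are fixed.

**Assumption 2 (Uniform outliers).** The entries of $S_\star$ are independent of each other and of the factors. Each is zero with probability $p\le\log^2n/\sqrt n$, and is otherwise uniform on $[-1,1]$.

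After rescaling, $s=1/(5r)$ gives the model of [4, Section 5.1] with $\alpha=1-p$. Fix $\varepsilon\in(0,1)$, and recall that $p_c=\sqrt{\pi\log n/n}$.

**Theorem 1 (Guaranteed failure).** *Under Assumptions 1 and 2, the following hold w.h.p., simultaneously for all admissible schedules and all $k\ge0$.*

*(a) If $p\le(1-\varepsilon)p_c$, then*
$$\|X_k-X_\star\|_{2,\infty}\ge\tfrac\varepsilon4\sqrt{\log n}.$$

*(b) The same bound holds if $p\le(1-\varepsilon)\sqrt2\,\log n/\sqrt n$ and $\mathrm{supp}(S_j)\subseteq\mathrm{supp}(S_\star)$ for $1\le j\le k$.*

*(c) If $p=o(n^{-1/2})$, then*
$$\|X_k-X_\star\|_F\ge(1-o(1))\,\|\mathrm{SVD}_r(Y)-X_\star\|_F=(1+o(1))\sqrt{2nr/3}.$$

**Theorem 2 (Guaranteed recovery).** *Under Assumptions 1 and 2, if $p\ge(1+\varepsilon)p_c$, then w.h.p. the admissible schedule (3) gives $\|X_k-X_\star\|_F\le n\phi^k$ for all $k$.*

**Theorem 3 (Recovery with negative steps).** *Under Assumptions 1 and 2, if $p\ge n^{-0.55}$, then w.h.p. schedule (4) gives $\|X_k-X_\star\|_F\le n\phi^{\lfloor k/2\rfloor}$ for all $k$.*

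The proofs are in Appendix A. Theorems 1(a) and 2 locate the threshold, and the other statements test two design rules.

1. Avoiding false positives is presented as an advantage in [1]. For $p$ between $(1+\varepsilon)p_c$ and $(1-\varepsilon)\sqrt2\log n/\sqrt n$, successful admissible schedules exist, and every one of them flags a clean entry.
2. Schedule (4) satisfies (2) with $|\eta_k|$ in place of $\eta_k$. At $p=n^{-0.55}$, the sign restriction alone therefore separates exact recovery from no asymptotic gain over PCA.

**Technical innovation.** An instance-dependent schedule can make the iterates depend on the outliers in complicated ways. Our estimates must therefore be uniform over low-rank errors. We split the error into an entrywise small part and a part of small Frobenius norm, and use the two bounds to control each other. This confines every admissible trajectory to entrywise error $\tilde O(n^{-1/2})$.

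Rows of unusually small leverage then decouple from the rest of the matrix. In some of them, the outlier signs exert a pull of almost $\sqrt{2\log n}$. The clean entries can resist with at most about $p\sqrt{2n/\pi}$. These quantities are equal at $p=p_c$.

## 3 Parameter learning

Theorem 1 applies to every training procedure that returns admissible parameters, whatever its data and optimizer. For $p=o(n^{-1/2})$, the population loss $\mathbb E\|X_K-X_\star\|_F^2$ is at least $(1-o(1))\,2nr/3$ at every depth $K$.

The recurrent part of the network in [1] uses $\eta_k=\beta\eta_{k-1}$ and $\zeta_k=\phi\zeta_{k-1}$. Schedule (3) has this form with $\beta=1$. Within the admissible class, training each layer separately may improve speed, but it cannot lower the critical constant.

## 4 Conclusion

On the Gaussian benchmark of fixed rank, admissible LRPCA networks have the critical outlier fraction $1-(1+o(1))\sqrt{\pi\log n/n}$. Reaching it requires false positives, and negative steps go past it. We do not claim that the constant $\sqrt2$ in Theorem 1(b) or the exponent $0.55$ in Theorem 3 is optimal.

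## Appendix A: Proofs

### A.1 Preliminaries

Throughout, $n$ is large. Write $S=S_\star$ and $J=\mathrm{sign}(S)$. Let $\Omega=\{(i,j):S_{ij}=0\}$ be the set of clean entries, $\Omega_i$ its part in row $i$, and $\mathcal P_\Omega$ the coordinate projection. Put

$$\bar\zeta=\min\{\zeta,1\},\qquad g_\zeta=\mathrm{clip}_\zeta/\bar\zeta.$$

Let $\xi_i,\xi'_j$ be the rows of $L_\star,R_\star$. Let $u_i,v_j$ be the rows of $U=L_\star(L_\star^\top L_\star)^{-1/2}$ and $V=R_\star(R_\star^\top R_\star)^{-1/2}$. The following standard facts hold w.h.p.

- **(F1)** $u_i=n^{-1/2}\xi_i(I+\tilde O(n^{-1/2}))$ and $\|u_i\|\prec n^{-1/2}$, and likewise for $v_j$. Also $X_\star=U\Sigma V^\top$ with $\sigma_{\min}(\Sigma)\ge sn/2$.
- **(F2)** Every line has at most $2pn+\log^2n\prec\sqrt n$ clean entries. Every outlier has magnitude at least $n^{-3}$.
- **(F3)** $\sup_\zeta\|g_\zeta(S)\|\lesssim\sqrt n$ and $\sup_\zeta\big(\|g_\zeta(S)V\|_{2,\infty}+\|g_\zeta(S)^\top U\|_{2,\infty}\big)\prec1$.

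For (F3), note that $g_\zeta(S)=J$ when $\zeta\le n^{-3}$, and $g_\zeta(S)=S$ when $\zeta\ge1$. Between these values, apply the usual bounds for independent, bounded, centered entries on a polynomially fine grid of $\zeta$.

Let $P_U=UU^\top$ and $P_V=VV^\top$, and define

$$\mathcal AM=P_UM+MP_V.$$

Its range is the tangent space $T$, with orthogonal projection $\Pi$. We have $\mathcal A=\Pi_1+2\Pi_2$, where $\Pi_2M=P_UMP_V$ and $\Pi_1=\Pi-\Pi_2$. The entries of $P_U$ and $P_V$ are $\tilde O(1/n)$. Hence, for any $M$, any $Z\in T$ and $j=1,2$,

$$\begin{gathered}\|\Pi_jM\|_\infty\prec\|M\|_\infty,\qquad\|\Pi M\|_F\lesssim\|M\|,\qquad\|Z\|_\infty\prec n^{-1/2}\|Z\|_F,\\ \|\Pi_jM\|_\infty\prec n^{-1/2}\big(\|MV\|_{2,\infty}+\|M^\top U\|_{2,\infty}\big).\end{gathered}\tag{5}$$

We also use the Schur test: a matrix with entries in $[-1,1]$ and at most $m$ nonzeros per line has spectral norm at most $m$.

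For an iterate $X$, write

$$\Delta=X-X_\star,\qquad Z=\Pi\Delta,\qquad N=\Delta-Z.$$

A superscript $+$ marks the next iterate.

**Lemma 4 (One layer).** *Let $X$ have rank $r$, with $\|\Delta\|_F\le n^{2/3}$. Then*

$$\|N\|_*\lesssim\|Z\|_F^2/n,\qquad\|N\|_\infty\prec\|Z\|_\infty^2,\qquad\|\Delta\|_F\le2\|Z\|_F.$$

*On any set with at most $m$ entries per line, the sum of the $|N_{ij}|$ is $O(m\|Z\|_F^2/n)$.*

*For a layer with parameters $(\zeta,\eta)$, put $x=\eta\bar\zeta$ and $G=g_\zeta(S-\Delta)$. If $|x|\|G\|\le n^{2/3}$, then $X^+$ has rank $r$, $\|X^+-X\|_F\lesssim|x|\|G\|$, and*

$$Z^+=Z+x(\mathcal AG+\Lambda),\qquad\Lambda\in T,\qquad\|\Lambda\|_F\lesssim\|G\|\big(\|Z\|_F+|x|\|G\|\big)/n.$$

*Proof.* Put $a=(I-P_U)ZV$, $b=(I-P_V)Z^\top U$ and $z=U^\top ZV$. Since $X$ has rank $r$, the Schur complement of its block $\Sigma+z$ vanishes. Thus $N=a(\Sigma+z)^{-1}b^\top$, and $|N_{ij}|\lesssim\|a_i\|\|b_j\|/n$. The first assertions follow from the Schur test and the bounds $\|a\|_F,\|b\|_F\le\|Z\|_F$ and $\|a_i\|,\|b_j\|\prec\sqrt n\|Z\|_\infty$.

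Define $\mathcal A_X$ like $\mathcal A$, using the column and row spaces of $X$. Multiplying the two factor updates gives

$$X^+=X+x\mathcal A_XG+x^2GX^\dagger G.$$

The pseudoinverse satisfies $\|X^\dagger\|_F\lesssim1/n$. The projections defining $\mathcal A_X$ differ from $P_U,P_V$ by $O(\|\Delta\|_F/n)$ in Frobenius norm. This proves the bounds, and Weyl's inequality gives the rank. ∎

**Lemma 5 (Initialization).** *W.h.p., for every $\zeta_0\ge\|X_\star\|_\infty$, we have $\|\Delta_0\|_F\lesssim\sqrt n$ and $\|Z_0-\Pi S\|_F\lesssim1$.*

*Proof.* Choosing $i$ and $j$ to maximize the first coordinates of $\xi_i$ and $\xi'_j$ shows that $\|X_\star\|_\infty\ge1.9s\log n$ w.h.p. Since $\mathbb Ee^{0.99\,\xi_i\cdot\xi_j'}<\infty$, Markov's inequality shows that w.h.p. at most $n^{1/4}$ entries of $X_\star$ exceed $1.8s\log n$ in magnitude. Only these entries of $Y$ can be clipped, each by at most one.

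Hence $Y-S_0=X_\star+\tilde S$, with $\|\tilde S\|\lesssim\sqrt n$ and $\|\Pi(\tilde S-S)\|_F\prec n^{-1/4}$. Truncated SVD gives $\|\Delta_0\|\le2\|\tilde S\|$ and $\mathcal A_{X_0}(\tilde S-\Delta_0)=0$. Therefore

$$\|\mathcal A(\tilde S-\Delta_0)\|_F\lesssim\|\tilde S-\Delta_0\|\,\|\Delta_0\|_F/n\lesssim1.\qquad∎$$

We use [16, Theorem 4.1] in the following form. Suppose (F1) holds and $\Gamma$ contains each entry independently with probability $q\ge n^{-0.55}$, independently of $X_\star$. Then w.h.p.

$$\|q^{-1}\Pi\mathcal P_\Gamma\Pi-\Pi\|_{F\to F}\prec(qn)^{-1/2}.\tag{6}$$

**Lemma 6 (Clean entries).** *Let $p\ge n^{-0.55}$, and let $\mathcal Q=p^{-1}\Pi\mathcal P_\Omega\Pi$ act on $T$. W.h.p. $\|\mathcal Q^{-1}\Pi M\|_\infty\prec\|M\|_\infty$ for all $M$. Moreover, for all $Z\in T$,*

$$\|Z\|_\infty\prec\|\mathcal P_\Omega Z\|_\infty,\qquad\|Z\|_1\prec p^{-1}\|\mathcal P_\Omega Z\|_1.$$

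*Proof.* By (F2) and (5), $\|p^{-1}\Pi\mathcal P_\Omega M\|_\infty\prec\|M\|_\infty$. This bounds the terms with $m\le5$ in $\mathcal Q^{-1}=\sum_m(I-\mathcal Q)^m$. For the other terms, (6) gives $\|(I-\mathcal Q)^mZ\|_F\le n^{1-m/5}\|Z\|_\infty$.

The last two claims follow from $Z=p^{-1}\mathcal Q^{-1}\Pi\mathcal P_\Omega Z$. For the $\ell_1$ bound, use that $\mathcal Q^{-1}\Pi$ is self-adjoint, so its $\ell_1$ and $\ell_\infty$ operator norms agree. ∎

### A.2 A uniform expansion of the clipped residual

Define $E_\zeta(\Delta)$ by

$$g_\zeta(S-\Delta)=g_\zeta(S)-\Delta-\mathcal P_\Omega g_\zeta(\Delta)+E_\zeta(\Delta).\tag{7}$$

**Lemma 7.** *Let $\theta\in[n^{-1/2},\frac14]$ be deterministic. W.h.p. the following hold for all $\zeta>0$ and all $\Delta$ with rank at most $2r$ and $\|\Delta\|_\infty\le\theta$. The hidden exponents do not depend on $\theta$.*

*(a) $\|E_\zeta(\Delta)\|\prec\sqrt{\theta n}+\theta\|\Delta\|_F$.*

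*(b) If $\Delta_i(I-P_V)=e+e'$, where $\|e\|_\infty\le t$ and $t\ge1/n$, then*

$$\|E_\zeta(\Delta)_iV\|\prec\sqrt\theta+(t+\theta^2)\sqrt n+\frac{\|e'\|_2^2}{t^2\sqrt n}.$$

*The analogous bound holds for columns.*

*Proof.* We may assume $\zeta\le2$, since larger thresholds clip nothing. Let $F(u)=\mathbb P(S_{ij}\ne0,\ S_{ij}\le u)$, and define

$$H_{ij}(u,\Delta)=\mathbf 1_{S_{ij}\ne0}\big(\mathbf 1_{S_{ij}\le u+\Delta_{ij}}-\mathbf 1_{S_{ij}\le u}\big)-\big(F(u+\Delta_{ij})-F(u)\big).$$

We have $\mathrm{clip}_\zeta(t)=-\zeta+\int_{-\zeta}^\zeta\mathbf 1_{u<t}\,du$. Also, for $|d|\le\frac14$,

$$\frac1{\bar\zeta}\int_{-\zeta}^\zeta\big(F(u+d)-F(u)\big)du=\frac1{\bar\zeta}\int_0^d\big(F(v+\zeta)-F(v-\zeta)\big)dv=(1-p)d+O(d^2).$$

The quadratic error vanishes when $\zeta\le\frac12$. Since $p\prec\theta$, we obtain

$$E_\zeta(\Delta)_{ij}=-\frac1{\bar\zeta}\int_{-\zeta}^\zeta H_{ij}(u,\Delta)\,du+\tilde O(\theta|\Delta_{ij}|).\tag{8}$$

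The integral has total weight at most four, so it suffices to bound $H$ uniformly over $|u|\le2$.

*A covering bound.* Fix $m$ entries and weights $|c_{ij}|\le1$. Consider a family of pairs $(u,\Delta)$ with $\|\Delta\|_\infty\prec\theta$. Suppose that on these entries it has an entrywise $n^{-3}$-net of size at most $e^K$, where $K\ge\log^2n$. Then, with probability $1-O(e^{-K})$,

$$\sup\Big|\sum c_{ij}H_{ij}\Big|\prec\sqrt{\theta mK}+K.\tag{9}$$

At net points this is Bernstein's inequality, since each summand has variance $\tilde O(\theta)$. Within a cell of the net, $H_{ij}$ changes by $O(n^{-3})$, unless $S_{ij}$ is an outlier within $2n^{-3}$ of $u$ or $u+\Delta_{ij}$. Chernoff's bound leaves only $O(K)$ such entries in every cell.

*Part (a).* Take a rectangle with side lengths $m_1\le m_2$. By discretizing rank-$2r$ factors, we may take $K=m_2\log^2n$. This also pays for a union bound over all rectangles. By (9), the sum of $H$ on the rectangle is $\tilde O(\sqrt{\theta nm_1m_2}+m_2)$.

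We also have $|H_{ij}|\le\mathbf 1\{S_{ij}\ne0,\ |S_{ij}-u|\le\theta\}+\theta$. Thus w.h.p. every line of $H$ has $\ell_1$ norm $O(\theta n)$, uniformly in $u$ and $\Delta$. The same sum is therefore $O(\theta nm_1)$. Since $\min\{m_2,\theta nm_1\}\le\sqrt{\theta nm_1m_2}$, we get

$$|\mathbf 1_I^\top H\mathbf 1_{I'}|\prec\sqrt{\theta n\,|I||I'|}\qquad\text{for all }I,I'\subseteq[n].$$

Every unit vector is a combination of vectors $\mathbf 1_I/\sqrt{|I|}$ with total absolute weight $O(\sqrt{\log n})$. Indeed, if $y_1\ge\dots\ge y_n\ge y_{n+1}=0$, the weight is

$$\sum_m(y_m-y_{m+1})\sqrt m\le\sum_my_m/\sqrt m\lesssim\sqrt{\log n}.$$

A general vector is split into its positive and negative parts. Hence $\|H\|\prec\sqrt{\theta n}$, and (8) gives (a).

*Part (b).* First replace $\Delta_i$ by $yV^\top$, where $y=\Delta_iV$. This row has entries $\tilde O(\theta)$, and $(u,y)$ has only $r+1$ parameters. Thus (9) gives $\|H_iV\|\prec\sqrt\theta$ for the replaced row. The same net and Chernoff's bound give, uniformly in $i,u,y$ and $t\ge1/n$,

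$$\#\{j:S_{ij}\ne0,\ |S_{ij}-u-y\cdot v_j|\le2t\}\prec tn.$$

At most $\|e'\|_2^2/t^2$ coordinates have $|e_j'|>t$. Restoring $e+e'$ therefore changes $H_i$ by $\tilde O(tn+\|e'\|_2^2/t^2)$ in $\ell_1$ norm. Multiply by $\max_j\|v_j\|\prec n^{-1/2}$ and use (8). ∎

### A.3 Confinement

We group layers into *rounds*, each with an effective step $x\in[0,0.9]$ and a score function $\psi$.

- For an admissible schedule, a round is one layer. Set $\delta=1$, $x=\eta_k\bar\zeta_k$, $\psi=g_{\zeta_k}$ and $\chi=x$.
- For schedule (4), round $m$ consists of layers $2m-1$ and $2m$. Keep $\delta=n^{-0.06}$, and set $x=\delta\eta\tau_m$, $\psi=\delta^{-1}\big(g_{\tau_m}-(1-\delta)g_h\big)$ and $\chi=x\sqrt n\,\delta^{-5}$.

In both cases $\chi\le1$. From now on, $G=\psi(S-\Delta)$, and $+$ marks the end of the round.

**Lemma 8 (Confinement).** *There is a constant $C_0$ such that, with $\theta=n^{-1/2}\delta^{-3}\log^{C_0}n$, the following holds w.h.p. For all the schedules above, the iterates are well defined, and every round satisfies*

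$$\|\Delta\|_\infty,\ \|Z\|_\infty\le\theta,\qquad\|\Delta\|_F,\ \|G\|\prec\sqrt n/\delta,\tag{10}$$

$$Z^+=Z+x(\mathcal AG+\Lambda),\qquad\|\Lambda\|_F\prec n^{-1/2}\delta^{-2}\|Z\|_F+\chi\prec\delta^{-3}.\tag{11}$$

*Proof.* Put $\omega=\log^{C_0}n$. In this proof, hidden exponents do not depend on $C_0$. For large $n$ we have $\theta\le n^{-0.3}$.

Let $E$ be the combination of the $E_\zeta(\Delta)$ that corresponds to $\psi$. The coefficients of this combination sum to one and are at most $1/\delta$ in magnitude. By (7), the update in (11) reads

$$Z^+=(I-x\mathcal A)Z+x\mathcal A\big(\psi(S)-\mathcal P_\Omega\psi(\Delta)\big)+x(\mathcal AE+\Lambda).\tag{12}$$

Split $Z=B+C$ by linearity. The part $B$ starts from $\Pi S$ and receives the first forcing term. The part $C$ starts from $Z_0-\Pi S$ and receives the second.

For $x\in[0,0.9]$, both $|1-x|$ and $|1-2x|$ are at most $1-x/5$. So any recursion $W^+=(I-x\mathcal A)W+xM$ in $T$ satisfies, in every norm and for $j=1,2$,

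$$\|\Pi_jW^+\|\le\max\{\|\Pi_jW\|,\ 5\|\Pi_jM\|\}.\tag{13}$$

By (F2), (F3), (5) and (13), we have $\|B\|_\infty\prec n^{-1/2}/\delta$ as long as all earlier errors have entries at most one. We prove by induction that

$$\|C\|_\infty\le\theta/2,\qquad\|C\|_F\le\theta n^{3/4},\qquad\|\Delta\|_F\le n^{2/3}.\tag{14}$$

Lemma 5 gives the base case. Suppose that (14) has held so far.

*Proof of (10).* Since $\theta n^{3/4}\le\sqrt n$, we have $\|Z\|_F\prec\sqrt n/\delta$. Lemma 4 gives $\|N\|_\infty\prec\theta^2\le n^{-1/2}$. For large $C_0$, the bounds on $Z$ and $\Delta$ follow. Lemma 7(a) gives $\|E_\zeta(\Delta)\|\prec\sqrt{\theta n}$. Then (7) bounds both $\|G\|$ and every $\|g_\zeta(S-\Delta)\|$ by $\tilde O(\sqrt n/\delta)$.

*Proof of (11).* For a single layer, this is Lemma 4. For a pair, each layer has effective step at most $x/\delta$ in magnitude, so the first layer moves $X$ by $\tilde O(x\sqrt n\,\delta^{-2})$ in Frobenius norm. Since $g_h$ is $\delta^{-2}$-Lipschitz, the second layer uses a matrix within $\tilde O(x\sqrt n\,\delta^{-4})$ of $g_h(S-\Delta)$. Applying Lemma 4 twice gives (11). In both cases the rank is preserved and $\|\Delta^+\|_F\le n^{2/3}$.

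*Closing the induction.* First,

$$\|\mathcal AE+\Lambda\|_F\prec\sqrt{\theta n}/\delta+\delta^{-3}\lesssim\omega^{-1/2}\,\theta n^{3/4}.$$

Next, apply Lemma 7(b) with

$$e=(B+N)_i(I-P_V),\qquad e'=C_i(I-P_V),\qquad t=\omega^{2/3}n^{-1/2}\delta^{-2}.$$

For large $C_0$ we have $\|e\|_\infty\le t$. Since $C\in T$, we have $e'=u_iU^\top C(I-P_V)$. Hence $\|e'\|_2^2\prec\theta^2\sqrt n=t^3n$, and so $\|E_iV\|\prec t\sqrt n/\delta$. The same bound holds for columns. By (5),

$$\|\mathcal AE+\Lambda\|_\infty\prec t/\delta+n^{-1/2}\delta^{-3}\lesssim\omega^{-1/3}\theta.$$

These two bounds hold in every round so far. By Lemma 5, the initial value of $C$ obeys them too. Iterating (13) from the start and taking $C_0$ large gives (14) for the next round. ∎

### A.4 Proof of Theorem 1

Here $\delta=1$ and $\theta\prec n^{-1/2}$. Let $w$ be the first column of $V$, and put $\ell=\sqrt{2\log n}$ and $c=\varepsilon/(4r)$.

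**Step 1: special rows.** Let $I$ be the set of rows $i$ such that

$$\|\xi_i\|\le n^{-c},\qquad J_iw\ge(1-\tfrac\varepsilon2)\ell,\qquad\sup_\zeta\big|g_\zeta(S)_iw-(1-\tfrac{\bar\zeta}2)J_iw\big|\le4.\tag{15}$$

Condition on $R_\star$, so that different rows are independent. The first event has probability $\gtrsim n^{-cr}$ and is independent of the other two.

For the second event we use Kolmogorov's lower exponential inequality [18, Lemma 8.1]. If independent centered summands are bounded by $a$ and have total variance one, their sum exceeds $t$ with probability at least $e^{-(1+o(1))t^2/2}$ when $t\to\infty$ and $at\to0$. The sum $J_iw$ has variance $1-p$ and summands $\tilde O(n^{-1/2})$. So the second event has probability at least $n^{-(1-\varepsilon/2)^2-o(1)}$.

For the third event, condition also on $J_i$ and put

$$Q(u)=\sum_jJ_{ij}w_j\big(\mathbf 1_{|S_{ij}|>u}-(1-u)\big).$$

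Then $\mathbb EQ(u)^2\le u$. The expression in (15) is $|\bar\zeta^{-1}\int_0^{\bar\zeta}Q(u)\,du|$. It is at most $\int_0^1|Q(u)|\,du/u$, whose mean is at most two. So the third event has conditional probability at least $\frac12$.

The expected size of $I$ is therefore at least $n^{\varepsilon/2-o(1)}$. W.h.p. $|I|\ge n^c$.

**Step 2: a scalar recursion.** Define

$$f(M)=\frac1{|I|}\sum_{i\in I}M_iw.$$

Then $|f(M)|\le n^{-c/2}\|M\|_F$. Also $f(Z)=f(\Delta)\le\|\Delta\|_{2,\infty}$, because $NV=0$.

For $i\in I$ we have $\|u_i\|\lesssim n^{-1/2-c}$. Hence $f(\mathcal AG)=f(G)+o(1)$ by (10), and $f(\Lambda)=o(1)$ by (11). With $b$ as in the proof of Lemma 4,

$$\|\Delta_i(I-P_V)\|_\infty=\|u_ib^\top+N_i\|_\infty\prec n^{-c}\|Z\|_\infty.\tag{16}$$

Lemma 7(b) with $e'=0$ now gives $f(E)=o(1)$. Therefore

$$f(Z^+)=(1-x)f(Z)+x\Big(\frac1{|I|}\sum_{i\in I}\big(g_\zeta(S)_iw-K_i\big)+o(1)\Big),\tag{17}$$

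where $K_i=\sum_{j\in\Omega_i}g_\zeta(\Delta_{ij})w_j$. All error terms are uniform over layers and schedules.

By Lemma 5 and (15), $f(Z_0)\ge\ell/4-5$. Since (17) is a convex combination, it suffices for (a) and (b) to show that the large bracket is at least $\frac\varepsilon4\sqrt{\log n}$.

If $\zeta\ge n^{-1/4}$, then $|g_\zeta(\Delta_{ij})|\prec n^{-1/4}$, so $K_i=o(1)$. The bracket is then at least $\ell/4-5$, which is enough.

If $\zeta<n^{-1/4}$, then $g_\zeta(S)_iw\ge(1-\frac\varepsilon2-o(1))\ell$. In this case it suffices to prove

$$K_i\le\big(1-\tfrac{7\varepsilon}8+o(1)\big)\ell\qquad(i\in I).\tag{18}$$

**Step 3: part (a).** W.h.p. $\|w\|_1=(1+o(1))\sqrt{2n/\pi}$. Bernstein's inequality gives, for all rows,

$$K_i\le\sum_{j\in\Omega_i}|w_j|=p\|w\|_1+o(1)\le(1-\varepsilon+o(1))\ell.$$

**Step 4: part (b).** By (a), we may assume $p\ge n^{-1/2}$. A layer without false positives has $\|\mathcal P_\Omega\Delta\|_\infty\le\zeta$. Lemmas 4 and 6 give $\|Z\|_\infty\prec\zeta+\|Z\|_\infty^2$, and hence $\|Z\|_\infty\prec\zeta$.

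Fix $i\in I$ and put $y=\Delta_iV$, so that $\|y\|\prec\zeta\sqrt n$. By (16), $\Delta_{ij}=y\cdot v_j+\tilde O(n^{-c}\zeta)$. Bernstein's inequality gives $\sum_{j\in\Omega_i}v_j^\top v_j=pI_r+\tilde O(\sqrt{p/n})$ for all rows. No clean residual is clipped, so

$$K_i=py_1/\zeta+o(1).$$

Call $j$ *extreme* if the first coordinate of $\xi'_j$ is at least $(1-\frac\varepsilon8)\sqrt{\log n}$ and its other coordinates are at most $n^{-\varepsilon/(16r)}$ in magnitude. The number of extreme $j\in\Omega_i$ is binomial, with mean at least

$$n^{1/2-(1-\varepsilon/8)^2/2-\varepsilon/16-o(1)}\ge n^{\varepsilon/20}.$$

So w.h.p. every row has one. At that entry, $|\Delta_{ij}|\le\zeta$ gives

$$|y_1|(1-\tfrac\varepsilon8)\sqrt{\log n/n}\le(1+o(1))\zeta.$$

Hence $K_i\le\big(\frac{1-\varepsilon}{1-\varepsilon/8}+o(1)\big)\ell$, which implies (18).

**Step 5: part (c).** Now $\|\mathcal P_\Omega g_\zeta(\Delta)\|=o(\sqrt n)$, by (F2) and the Schur test. Apply $\Pi_1$ to (12). It follows that $\Pi_1Z_k$ is within Frobenius distance $o(\sqrt n)$ of the convex hull of $\{\Pi_1g_\zeta(S):\zeta>0\}$.

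Let $d=2r(n-r)$ be the rank of $\Pi_1$, and let $M_u$ have entries $J_{ij}\mathbf 1_{|S_{ij}|\le u}$. Then

$$g_\zeta(S)=M_1-\bar\zeta^{-1}\int_0^{\bar\zeta}M_u\,du.$$

Independence and symmetry of the entries give $\mathrm{Var}\langle\Pi_1M_u,S\rangle\le2ud$. As in Step 1, the largest deviation of $\langle\Pi_1g_\zeta(S),S\rangle$ from its mean, over all $\zeta$, has expectation $O(\sqrt n)$. That mean is

$$d\,\mathbb E[g_\zeta(S_{11})S_{11}]\ge(1-p)d/3,$$

with equality at $\zeta=1$.

Thus w.h.p. $\|\Pi_1S\|_F^2=(1+o(1))d/3$ and $\langle Z_k,\Pi_1S\rangle\ge(1-o(1))d/3$. Cauchy–Schwarz gives $\|\Delta_k\|_F\ge(1-o(1))\sqrt{d/3}$.

Finally, $\mathbb E\|\Pi_2S\|_F^2\le r^2$. Lemmas 4 and 5 with $\zeta_0=\infty$ therefore show that the PCA error is $(1+o(1))\sqrt{d/3}$. ∎

### A.5 Proofs of Theorems 2 and 3

**Lemma 9 (Certificate).** *If $p\ge(1+\varepsilon)p_c$, then w.h.p.*

$$\langle J,Z\rangle\le(1-\tfrac\varepsilon4)\|\mathcal P_\Omega Z\|_1\qquad\text{for all }Z\in T.$$

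*Proof.* It suffices to find $W$ supported on $\Omega$ with $\Pi W=\Pi J$ and $\|W\|_\infty\le1-\varepsilon/4$.

Let $y_i$ and $y'_j$ be the rows of $JV$ and $J^\top U$. Given $X_\star$ and $\Omega$, they are subgaussian with variance proxy one in every direction. Since $r$ is fixed, each has norm above $t\ell$ with probability at most $n^{-t^2+o(1)}$, for fixed $t$. So w.h.p. all have norm at most $(1+o(1))\ell$.

Call a line *heavy* if its vector has norm above $\varepsilon\ell/4$. This has probability at most $n^{-c'}$, where $c'=\varepsilon^2/20$.

Put $\lambda=p\sqrt{2n/\pi}\ge(1+\varepsilon)\ell$. On clean entries whose row and column are not both heavy, set

$$W^0_{ij}=\lambda^{-1}\big(\|y_i\|\,\mathrm{sign}(y_i\cdot v_j)+\|y_j'\|\,\mathrm{sign}(y'_j\cdot u_i)\big).$$

Set $W^0_{ij}=0$ elsewhere. Then

$$\|W^0\|_\infty\le\frac{1+\varepsilon/4+o(1)}{1+\varepsilon}\le1-\frac\varepsilon3.$$

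We estimate $W_i^0V$ in three parts.

1. For a unit vector $y$, we have $\mathbb E[\mathrm{sign}(y\cdot\xi')\xi']=\sqrt{2/\pi}\,y$. Apply Bernstein's inequality on an $n^{-3}$-net of the sphere. W.h.p. only $\tilde O(1)$ signs change within any cell. Together with (F1), this gives
$$\sum_{j\in\Omega_i}\mathrm{sign}(y\cdot v_j)v_j=\lambda y+\tilde O(n^{-1/4})$$
for all $i$ and all unit $y$. So the first summand, summed over all of $\Omega_i$, contributes $y_i+\tilde O(n^{-1/4})$.
2. Given $X_\star$ and $\Omega$, the $y'_j$ are independent and symmetric. By Hoeffding's inequality, the second summand, summed over all of $\Omega_i$, contributes $\tilde O(n^{-1/4})$.
3. By the same independence, each $\Omega_i$ contains $\tilde O(n^{1/2-c'})$ heavy columns. Omitting these entries changes the sum by $\tilde O(n^{-c'})$.

Columns are treated in the same way. By (5), $\|\Pi(J-W^0)\|_\infty\prec n^{-1/2-c'}$. Take

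$$W=W^0+p^{-1}\mathcal P_\Omega\mathcal Q^{-1}\Pi(J-W^0).$$

Then $\Pi W=\Pi J$, and by Lemma 6 the correction has entries $\tilde O(n^{-c'})$. ∎

Define the nonnegative function

$$D(M)=\sum_{(i,j)\notin\Omega}\big(|S_{ij}-M_{ij}|-|S_{ij}|+J_{ij}M_{ij}\big).$$

**Lemma 10 (Curvature supplied by the outliers).** *With $\theta$ as in Lemma 8, w.h.p. all $Z\in T$ with $\|Z\|_\infty\le\theta$ satisfy*

$$\Big|D(Z)-\frac{1-p}2\|Z\|_F^2\Big|\prec\sqrt{\theta/n}\,\|Z\|_1.$$

*Proof.* Condition on $X_\star$. The subtracted term is $\mathbb ED(Z)$. Each summand of $D$ is 2-Lipschitz and vanishes at zero. On $[-\theta,\theta]$, it vanishes identically unless $0<|S_{ij}|\le\theta$.

Let $\Xi$ have independent random signs on those entries and zeros elsewhere. We use symmetrization and the contraction principle [18, Theorem 4.12]. The latter says that 1-Lipschitz coordinate maps fixing zero increase the expected absolute supremum of a Rademacher sum by at most a factor two. Thus

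$$\mathbb E\sup_{Z\in T,\ \|Z\|_\infty\le\theta,\ \|Z\|_1\le t}|D(Z)-\mathbb ED(Z)|\le8t\,\mathbb E\|\Pi\Xi\|_\infty\prec t\sqrt{\theta/n}.$$

The last step is Bernstein's inequality and (5). Now apply Markov's inequality at the $O(\log n)$ dyadic values of $t$ between $n^{-10}$ and $n^2$. If $\|Z\|_1<n^{-10}$, then $D(Z)=0$ by (F2), and the claim is immediate. ∎

We now prove both theorems. For Theorem 2 we have $\delta=1$, and for Theorem 3 we have $\delta=n^{-0.06}$. In both cases,

$$\theta\prec n^{-0.32},\qquad p\ge n^{-0.55},\qquad p\sqrt n\ge\delta.$$

In round $m$, write

$$\tau=\tau_m,\qquad\rho=n^{1.9}\tau=n^{0.9}\phi^{m-1},\qquad\Phi=\|\mathcal P_\Omega Z\|_1.$$

By (6), $\frac p2\|Z\|_F^2\le\|\mathcal P_\Omega Z\|_F^2\le\Phi\|Z\|_\infty$. Together with (10) and (5), this gives

$$\|Z\|_F^2\prec n^{0.23}\,\Phi,\qquad\|Z\|_F\prec\Phi/\delta.\tag{19}$$

**Step 1: the update points toward the solution.** We claim that, for a constant $c_0>0$,

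$$\delta\langle G,\Delta\rangle\le-c_0\Phi+\tilde O(\tau\theta n^2/\delta).\tag{20}$$

For real $a,d$ with $|d|\le\theta$,

$$\delta d\,g_\tau(a-d)\le|a-(1-\delta)d|-|a-d|+\tau\mathbf 1_{|a|\le2\theta}.$$

To see this, write $\delta d=(a-(1-\delta)d)-(a-d)$. Then use $|g_\tau|\le1$ and $|t|-tg_\tau(t)\le\tau\mathbf 1_{|t|<\tau}$.

W.h.p. only $\tilde O(\theta n^2)$ entries have $|S_{ij}|\le2\theta$. Summing over entries gives

$$\langle g_\tau(S-\Delta),\Delta\rangle\le\langle J,\Delta\rangle-\|\mathcal P_\Omega\Delta\|_1-\frac{D(\Delta)-D((1-\delta)\Delta)}\delta+\tilde O(\tau\theta n^2/\delta).\tag{21}$$

By Lemma 4, (F2) and (F3), the quantities $\|\mathcal P_\Omega N\|_1$ and $\sup_\zeta|\langle g_\zeta(S),N\rangle|$ are $\tilde O(n^{-1/2}\|Z\|_F^2)$. By (19), they are $o(\Phi)$.

For Theorem 2, the quotient in (21) is $D(\Delta)\ge0$. Lemma 9 then gives (20).

For Theorem 3, we need three more estimates.

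*The quotient.* W.h.p. each line has $O(\theta n)$ outliers of magnitude at most $\theta$. By Lemma 4, replacing $\Delta$ by $Z$ changes the quotient by $O(\theta\|Z\|_F^2/\delta)=o(\Phi)$. By Lemmas 10 and 6, replacing $D$ by its mean costs

$$\tilde O\big(\sqrt{\theta/n}\,\Phi/(p\delta)\big)=\tilde O(n^{-0.05}\Phi).$$

So the quotient equals $(1-p)(1-\frac\delta2)\|Z\|_F^2+o(\Phi)$.

*The negative layer.* The set $\Gamma=\{(i,j):|S_{ij}|\le h+\theta\}$ has sampling probability $h(1+o(\delta))$. By Lemma 4, $\|N\|_F/\sqrt h=o(\delta)\|Z\|_F$. Using (6), we get

$$\langle g_h(S)-g_h(S-\Delta),\Delta\rangle\le h^{-1}\|\mathcal P_\Gamma\Delta\|_F^2\le(1+o(\delta))\|Z\|_F^2.$$

*The remaining pull of the outliers.* The matrix $\tilde J=J-(1-\delta)g_h(S)$ has independent symmetric entries. They are bounded by one and have variance at most $\delta^2+h=2\delta^2$. Bernstein's inequality gives $\|\Pi\tilde J\|_\infty\prec\delta/\sqrt n$. By Lemma 6,

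$$|\langle\tilde J,Z\rangle|\prec\frac{\delta}{p\sqrt n}\,\Phi\le n^{-0.01}\Phi.$$

Now subtract $(1-\delta)\langle g_h(S-\Delta),\Delta\rangle$ from both sides of (21). The coefficient of $\|Z\|_F^2$ on the right is

$$(1-\delta)(1+o(\delta))-(1-p)(1-\tfrac\delta2)<0.$$

The other terms sum to $-(1-o(1))\Phi+\tilde O(\tau\theta n^2/\delta)$. This proves (20).

**Step 2: contraction.** On $T$, define the norm $|Z|=\langle Z,\mathcal A^{-1}Z\rangle^{1/2}$. It lies between $\|Z\|_F/\sqrt2$ and $\|Z\|_F$. By (11),

$$|Z^+|^2=|Z|^2+2x\big(\langle G,\Delta\rangle-\langle G,N\rangle+\langle\Lambda,\mathcal A^{-1}Z\rangle\big)+x^2|\mathcal AG+\Lambda|^2.$$

Here $x=\delta\eta\tau$ and $\chi\le\rho/n$. From (10), (11), (19) and Lemma 4,

$$\begin{gathered}|\langle G,N\rangle|+|\langle\Lambda,\mathcal A^{-1}Z\rangle|\le\tilde O\big(n^{-1/2}\delta^{-2}\|Z\|_F^2+\chi\|Z\|_F\big)\le o(\Phi/\delta)+n^{-0.4}\rho,\\ x|\mathcal AG+\Lambda|^2\prec n^{-0.84}\rho,\qquad\tau\theta n^2/\delta^2\prec n^{-0.1}\rho.\end{gathered}$$

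Combining these bounds with (20) and the second bound in (19) gives

$$|Z^+|^2\le|Z|^2-2xn^{-0.01}|Z|+xn^{-0.05}\rho.$$

Suppose $|Z|\le\rho$, which holds in the first round by Lemma 5. The right side is convex in $|Z|$. Since $x=o(\rho)$, its maximum on $[0,\rho]$ is at $\rho$. Using $x\ge n^{-1.96}\rho/4$, we obtain

$$|Z^+|^2\le\rho^2-xn^{-0.01}\rho\le(1-2n^{-2})\rho^2\le(\phi\rho)^2.$$

By induction, $\|\Delta\|_F\le2\sqrt2\,n^{0.9}\phi^m$ after $m$ rounds. This proves Theorem 2, and Theorem 3 for even $k$. The first layer of a pair moves the iterate by $\tilde O(\tau\sqrt n/\delta)\le\rho$, which covers odd $k$. ∎
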